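# A dichotomy for the induction of partially ordered defeasible logic theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HeRO algorithm induces defeasible theories from precedents by searching only over totally ordered superiority relations, although the logic allows conflicting rules to be incomparable. We determine the cost of this restriction for single-step propositional theories, for every class of superiority relations closed under deleting rules. The answer depends on one parameter, the *star number*. If it is bounded, every theory in the class agrees on all complete cases with a totally ordered theory of polynomial size. Theories with a bounded number of premises per rule can then be learnt from precedents in polynomial time, under any distribution. If it is unbounded, a total order can require $2^{\Omega(\sqrt k)}$ rules to replace $k$, and learning is exactly as hard as learning DNF formulae. So, unless DNF is learnable in polynomial time, the learnable classes are precisely those that total orders express concisely on complete cases. The main step shows that a bounded star number forces every dataset to contain a short rule without exceptions.

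Keywords: Defeasible Logic, Superiority Relation, Machine Learning, Decision Lists

## 1 Introduction

A body of law seldom ranks all of its provisions. An exception overrides the rule for which it was written, and may have no standing against an unrelated objection. Defeasible logic reflects this by allowing a partial superiority relation, and by reaching no conclusion when a conflict is unresolved (Antoniou, Billington, Governatori & Maher 2001).

Automatic induction has made little use of this freedom. Johnston and Governatori (2003) proved that finding a smallest theory for a dataset is NP-hard, and proposed the heuristic HeRO. For efficiency it considers only total orders, and they reported no apparent loss in the quality of its theories. This leaves two questions. Which superiority relations can a total order replace without a great increase in the number of rules? And could a better algorithm efficiently induce theories that are beyond the reach of total orders?

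We answer both for single-step theories, and for every class of superiority relations closed under deleting rules. There is only one obstruction: many objections, each with many rebuttals of its own. A class that contains arbitrarily large such configurations defeats total orders, and is as hard to learn as DNF. Every other class has a polynomial translation into total orders on complete cases, and is learnable in polynomial time when rules have boundedly many premises. We also determine exactly when a polynomial translation exists for incomplete cases.

## 2 Defeasible Logic

Consider the theory of Figure 1. Given the facts $\{hearsay, record\}$, the only objection is $r_1$, and $r_2$ overrides it, so the evidence is admitted. If we add the fact $warrantless$, then nothing answers $r_4$, and nothing answers $r_2$ either. No conclusion is reached.

| Rule | | | |
|---|---|---|---|
| $r_1$: | $hearsay$ | $\Rightarrow$ | $\neg admit$ |
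| $r_2$: | $record$ | $\Rightarrow$ | $admit$ |
| $r_3$: | $confession$ | $\Rightarrow$ | $admit$ |
| $r_4$: | $warrantless$ | $\Rightarrow$ | $\neg admit$ |
| $r_5$: | $consent$ | $\Rightarrow$ | $admit$ |
| $r_6$: | $emergency$ | $\Rightarrow$ | $admit$ |

$r_2\succ r_1,\quad r_3\succ r_1,\quad r_5\succ r_4,\quad r_6\succ r_4$

Figure 1: Hypothetical Law of Evidence

Fix $n$ propositional variables and a further conclusion variable $a$. We write ${\sim}q$ for the complement of a literal $q$. A *case* $F$ is a consistent set of literals over the $n$ variables. It is *complete* if it mentions every one of them.

A *theory* $T=(R,\succ)$ consists of $k$ labelled rules and an acyclic superiority relation. A rule $r$ is either a *defeasible rule* $Q\Rightarrow p$ or a *defeater* $Q\rightsquigarrow p$. Here $p\in\{a,\neg a\}$, and $Q=Ante(r)$ is a set of literals over the $n$ variables. Conclusions are never premises, so inference takes a single step. A rule is *applicable* in $F$ if $Ante(r)\subseteq F$.

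The *team* against a rule $s$ is

$$N(s)=\{t\in R \mid t \text{ is defeasible, has the opposite conclusion to } s, \text{ and } t\succ s\}.$$

We say that $p$ is *defended* in $F$ if every applicable rule $s$ for ${\sim}p$ has an applicable rule in $N(s)$. The theory *proves* $p$ if $p$ is defended and some defeasible rule for $p$ is applicable. This is the usual proof theory, specialised to one step. By acyclicity, $a$ and $\neg a$ are never both proved. The *outcome* of a case is the literal proved, or $?a$ if there is none.

A *dataset* is a finite set of *records*, each a case paired with an outcome. A theory *describes* a dataset if it reproduces every outcome. Extending $\succ$ to a total order preserves everything that was proved, so the difficulty in replacing a partial order lies in the records with outcome $?a$.

The *pattern* of a theory is what remains when its premises are erased: the kind and conclusion of each rule, and the relation $\succ$. A class of patterns is *hereditary* if it is closed under deleting rules.

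A *$(c,m)$-forest* consists of $c$ rules $s_1,\dots,s_c$ with the same conclusion, called *centres*, together with $m$ *leaves* for each $s_i$, chosen from

$$N(s_i)\setminus\bigcup_{j\ne i}N(s_j).$$

A centre and its leaves form a *star*. Figure 1 is a $(2,2)$-forest. The *star number* $\sigma(T)$ is the largest $c$ for which $T$ contains a $(c,c)$-forest. The *matching number* $\mu(T)$ is the largest $c$ for which it contains a $(c,1)$-forest. Both are zero if all teams are empty. They depend only on the pattern, and $\sigma\le\mu$.

In a total order the teams against rules with the same conclusion are nested, so $\mu\le1$. If we add at most $b\ge1$ further members to each of these teams, then $\mu$ can be arbitrarily large, but $\sigma\le b$.

A small star number also arises in less obvious ways. Take a projective plane of order $q$. Make a rule for $\neg a$ from each point $y$, and a defeasible rule for $a$ from each pair $(x,\ell)$ with point $x$ on line $\ell$. Put $(x,\ell)\succ y$ when $y=x$ or $y\notin\ell$. Any four centres of a forest must be collinear, and each then has only one possible leaf, so $\sigma\le3$. Yet after removing any $b$ members from each team, some line still gives a $(q+1-b,1)$-forest, by averaging.

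Finally, let $\mathcal C$ be a class of patterns and $w\ge1$ a constant. We say that $(\mathcal C,w)$ is *learnable* if some algorithm does the following, in the sense of Valiant (1984). It is given $n,k,\varepsilon,\delta$ and independent records. The cases come from an arbitrary unknown distribution. The outcomes come from an unknown theory with pattern in $\mathcal C$, at most $k$ rules, and at most $w$ premises per rule. In time polynomial in $n,k,1/\varepsilon,1/\delta$, the algorithm outputs a circuit that, with probability at least $1-\delta$, predicts outcomes with error at most $\varepsilon$.

## 3 Complexity of Partially Ordered Theories

We first show what goes wrong when forests are large.

**Theorem 1** *Let $\mathcal C$ be hereditary and let $c\ge1$.*

*(a) If $\mu$ is unbounded on $\mathcal C$, there is a theory with pattern in $\mathcal C$ and $2c$ rules of one premise each, such that any totally ordered theory agreeing with it on all cases has at least $2^c-1$ rules.*

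*(b) If $\sigma$ is unbounded on $\mathcal C$, there is a theory with pattern in $\mathcal C$ and $2c^2+c$ rules of at most two premises each, such that any totally ordered theory agreeing with it on all complete cases has at least $(4/3)^c$ rules.*

*Proof.* In each part we take a pattern consisting of a forest alone, and write $p$ for the conclusion of its leaves. In a totally ordered theory $T'$, call the strongest applicable rule that is not a defeater for $p$ the *deciding rule*. Then $T'$ proves $p$ exactly when the deciding rule exists and has conclusion $p$.

(a) Take a $(c,1)$-forest. Give centre $i$ the premise $y_i$ and its leaf the premise $x_i$. This theory $T$ proves $p$ in $F_I=\{x_i,y_i\mid i\in I\}$ for each nonempty $I\subseteq\{1,\dots,c\}$.

Suppose $T'$ agrees with $T$ and has the same deciding rule $r$ in $F_I$ and $F_J$, where $i\in I\setminus J$. Then $Ante(r)\subseteq F_I\setminus\{x_i\}$. So $r$ also decides $F_I\setminus\{x_i\}$, and $T'$ proves $p$ there, whereas $T$ does not. Hence the $2^c-1$ deciding rules are distinct.

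(b) Take a $(c,2c)$-forest. Give each centre one premise and each leaf two, using distinct variables throughout. Pair up the leaves within each star. This divides the leaf variables into $c^2$ groups of four.

Make the premises of the centres true. In each group, independently, choose one variable uniformly and leave it *free*. Make the other premise of the same leaf true, and the remaining two variables false. Each star now has $c$ free variables, and $T$ proves $p$ exactly when every star has a true one.

Any literal on a group is falsified with probability at least $1/4$. So a rule that mentions at least $c$ groups escapes falsification with probability at most $(3/4)^c$. If $T'$ has fewer than $(4/3)^c$ rules, some choice falsifies all such rules of $T'$. Fix this choice.

Discard from $T'$ the defeaters for $p$ and all rules that can no longer apply. If nothing remains, then $T'$ never proves $p$ under this choice, and so disagrees with $T$. Otherwise the strongest remaining rule $r$ is deciding whenever it applies. Its premises constrain fewer than $c$ free variables, and we set these so that $r$ applies.

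Every star has an unconstrained free variable, so making all unconstrained variables true causes $T$ to prove $p$. Some star has no constrained free variable, so making them all false prevents $T$ from proving $p$. But $T'$ proves $p$ in both cases or in neither. □

The next result applies whatever representation the learner uses.

**Theorem 2** *Let $\mathcal C$ be hereditary with unbounded star number, and let $w\ge1$. Then $(\mathcal C,w)$ is learnable if and only if DNF formulae are learnable in polynomial time under arbitrary distributions.*

*Proof.* By complementation we may work with CNF. Suppose CNF is learnable. Introduce a Boolean feature for each test $Q\subseteq F$ with $|Q|\le w$. Each of the statements "$T$ proves $a$" and "$T$ proves $\neg a$" is a CNF formula with at most $k+1$ clauses in these $n^{O(w)}$ features. We learn both, with parameters $\varepsilon/2$ and $\delta/2$.

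For the converse, note that for one fixed $p\in\{a,\neg a\}$ the class contains $(c,c)$-forests with leaves for $p$, for every $c$. Let $\varphi$ be an unknown CNF formula in $x_1,\dots,x_v$. Choose $c$, linear in $v$ and the bound on its size, so that with repetitions $\varphi$ can be written as exactly $c-1$ clauses of exactly $c$ literals.

Take a pattern in $\mathcal C$ consisting of such a $(c,c)$-forest alone. By acyclicity some rule $t^*$ has no superior, and it must be a leaf. Number the stars so that $t^*$ lies in star $c$. Using variables $y_i$ and $z_{ijl}$, for $i,j\le c$ and $l\le v$, assign premises as follows:

- Centre $i$ has premise $y_i$.
- For $i<c$, leaf $j$ of star $i$ has premise $z_{ijl}$ or $\neg z_{ijl}$, according as literal $j$ of clause $i$ is $x_l$ or $\neg x_l$.
- Leaf $j$ of star $c$ has premise $z_{cj1}$.

Map an assignment $x$ to the complete case in which every $y_i$ and $z_{cjl}$ is true, and $z_{ijl}=x_l$ for $i<c$. This map does not depend on $\varphi$. The theory proves $p$ exactly when $\varphi(x)$ holds. It never proves ${\sim}p$, because $t^*$ is applicable and has no superior.

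Labelled examples of $\varphi$ therefore translate into records with outcomes $p$ and $?a$. A learner for $(\mathcal C,w)$, composed with the map, learns $\varphi$. □

DNF is not learnable in polynomial time under any one of several standard assumptions. These include the hardness of refuting random $K$-SAT (Daniely & Shalev-Shwartz 2016), the existence of local pseudorandom generators with polynomial stretch (Daniely & Vardi 2021), and suitable subexponential hardness of learning with errors (Vardi 2026).

## 4 An Algorithm for Bounded Star Number

We now show that large forests are the only obstruction.

A *condition* is a statement "$r$ is applicable" or "$r$ is not applicable", where $r$ is a rule of $T$. A conjunction of conditions *settles* a property on a set $\mathcal S$ of cases if at least one case of $\mathcal S$ satisfies the conjunction, and the property has the same value in all cases of $\mathcal S$ that do.

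**Theorem 3** *For every $c\ge2$ there is a number $d(c)=O(c^6\log c)$ with the following property. If $\sigma(T)<c$ and $\mathcal S$ is any nonempty set of cases, then some conjunction of at most $d(c)$ conditions settles the outcome of $T$ on $\mathcal S$.*

The bound does not depend on the number of rules, premises, variables or cases.

We need two lemmas. In both, $\sigma(T)<c$, a literal $p\in\{a,\neg a\}$ is fixed, and an *objection* is a rule for ${\sim}p$. The first says that large teams must overlap substantially.

**Lemma 1** *Let $(s,B)$ be a random pair, with any distribution, in which $s$ is an objection and $B\subseteq N(s)$ has size $2c$. Let $(s',B')$ be an independent copy, and let $t$ be uniform in $B'$. Then $\Pr[t\in N(s)]>1/(8c)$.*

*Proof.* Suppose not, and draw $2c$ independent copies $(s_j,B_j)$. Call an element of $B_j$ *shared* if it lies in $N(s_i)$ for some $i\ne j$. The expected number of shared elements of $B_j$ is at most $(2c-1)\cdot2c/(8c)<c/2$. By Markov's inequality, $B_j$ has fewer than $c$ shared elements with probability at least $1/2$.

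In some draw this holds for at least $c$ indices $j$. The corresponding objections, with their unshared elements as leaves, contain a $(c,c)$-forest. This is a contradiction. □

The second lemma lets us discard most of a set of rules. It uses the $\varepsilon$-net theorem (Haussler & Welzl 1987). Given a family of subsets of a finite set with VC dimension at most $v$, a probability distribution on that set, and $0<\varepsilon\le1/2$, there are $O((v/\varepsilon)\log(v/\varepsilon))$ points that together meet every member of probability at least $\varepsilon$.

**Lemma 2** *There is a positive integer $h=O(c^3\log c)$, depending only on $c$, with the following property. For every set $X$ of rules and integer $b\ge1$, there is $K\subseteq X$ with $|K|\le bh$ such that, for every objection $s$,*

$$|N(s)\cap X|\ge b+2c\quad\text{implies}\quad|N(s)\cap K|\ge b.$$

*Proof.* Let $Y$ be any set of rules, and let $G$ be the set of objections $s$ with $|N(s)\cap Y|\ge2c$. We first show that at most $h$ elements of $Y$ meet the teams of all members of $G$. We may assume that $G$ is nonempty.

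For each $s\in G$ fix $B_s\subseteq N(s)\cap Y$ of size $2c$. Given any distribution on $G$, Lemma 1 applied to $(s,B_s)$ shows that some $t\in Y$ lies in $N(s)$ with probability above $1/(8c)$. By the minimax theorem, there is a distribution on $Y$ that gives probability at least $1/(8c)$ to $N(s)\cap Y$ for every $s\in G$.

These sets have VC dimension less than $c^2$. Indeed, if $c^2$ rules were shattered, we could split them into $c$ blocks of size $c$. Each block would be cut out exactly by some team, giving a $(c,c)$-forest. The $\varepsilon$-net theorem now supplies the required $h=O(c^3\log c)$ elements.

Start with $K=\emptyset$, and repeat the following $b$ times: apply the statement just proved to $Y=X\setminus K$, and add the resulting elements to $K$. Suppose $|N(s)\cap X|\ge b+2c$. As long as $|N(s)\cap K|<b$, we have $|N(s)\cap Y|\ge2c$, so the next repetition adds a new element of $N(s)$. □

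*Proof of Theorem 3.* Put

$$e=c^2(c+1)h+16c^3+2c.$$

We claim that, on any nonempty set $\mathcal S$ of cases, at most $e$ conditions settle whether $p$ is defended. Assume that this fails for some $\mathcal S$. We will construct a $(c,c)$-forest.

Call a set $A$ of defeasible rules for $p$ *feasible* if some case in $\mathcal S$ makes all of them applicable. The empty set is feasible, and so is every subset of a feasible set.

*Step 1. For each feasible $A$ with $|A|\le e-2c$, there are an objection $s_A$ and a set $B_A\subseteq N(s_A)$ of size $2c$, such that $N(s_A)\cap A=\emptyset$ and $A\cup\{t\}$ is feasible for every $t\in B_A$.*

The conditions saying that the rules of $A$ apply do not settle whether $p$ is defended. So they hold in some $F\in\mathcal S$ in which $p$ is not defended. Let $s$ be an objection applicable in $F$ whose team has no applicable member. In particular $N(s)\cap A=\emptyset$. Let

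$$B=\{t\in N(s)\mid A\cup\{t\}\text{ is feasible}\}.$$

Consider the conditions saying that $s$ and the rules of $A$ apply, and that the rules of $B$ do not. They hold in $F$. In any case of $\mathcal S$ where they hold, no member of $N(s)$ applies, since such a member would belong to $B$. So $p$ is undefended in all these cases. Our assumption gives $|A|+1+|B|>e$, and hence $|B|\ge2c$. Take $s_A=s$, and let $B_A$ be any $2c$ elements of $B$.

*Step 2. Let $A$ be feasible with $|A|\le c^2(c+1)h$, and let $1\le b\le2c^2$. Then there are an objection $s$ and a set $K\subseteq N(s)$ of size $b$, such that $N(s)\cap A=\emptyset$ and $A\cup K$ is feasible.*

Let $L=8cb\le16c^3$. Starting from $A_0=A$, choose $t_i$ uniformly in $B_{A_i}$ and put $A_{i+1}=A_i\cup\{t_i\}$, for $0\le i<L$. All these sets are feasible and small enough for Step 1. The $t_i$ are distinct, because $B_{A_i}$ is disjoint from $A_i$.

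Let $I$ be uniform in $\{0,\dots,L-1\}$, independently of the walk, and apply Lemma 1 to the random pair $(s_{A_I},B_{A_I})$. A uniform element of $B_{A_I}$ has the same distribution as $t_I$. So, if $s$ is distributed as $s_{A_I}$ but is independent of the walk and of $I$,

$$\mathbb E\,\bigl|N(s)\cap\{t_0,\dots,t_{L-1}\}\bigr|=L\cdot\Pr[t_I\in N(s)]>b.$$

Hence some possible $s$ has at least $b$ members of its team in some possible $A_L$. Let $K$ consist of $b$ of them. The team of every possible $s$ is disjoint from $A$, and $A\cup K\subseteq A_L$ is feasible.

*Step 3. Choosing the blocks.* Put $b_j=2cj$. We choose sets $K_1,\dots,K_c$ in turn, and write $U_j=K_1\cup\dots\cup K_{j-1}$. Among all sets $K$ for which $|K|\le b_jh$ and $U_j\cup K$ is feasible, let $K_j$ maximise the size of

$$G_j(K)=\{\text{objections } s\mid N(s)\cap U_j=\emptyset\text{ and }|N(s)\cap K|\ge b_j\}.$$

Write $G_j=G_j(K_j)$. Since $\sum_j b_jh=c^2(c+1)h$, Step 2 applies to each $U_j$, and shows that each $G_j$ is nonempty. The sets $G_j$ and $G_{j+1}$ are disjoint, because the teams of the first meet $K_j$ and the teams of the second do not.

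*Step 4. Let $X_j=K_j\cup\dots\cup K_c$. Each $G_j$ contains an objection $s_j$ with $|N(s_j)\cap(X_j\setminus K_j)|<2c$.*

For $j=c$ any member of $G_c$ will do. Suppose the statement fails for some $j<c$. Then every $s\in G_j$ has at least $b_j+2c$ members of its team in $X_j$. So does every $s\in G_{j+1}$, since $b_{j+1}=b_j+2c$.

Lemma 2 gives $K\subseteq X_j$, of size at most $b_jh$, that contains at least $b_j$ members of each of these teams. The set $U_j\cup K$ is feasible, being a subset of $K_1\cup\dots\cup K_c$. All the teams concerned avoid $U_j$, so

$$G_j(K)\supseteq G_j\cup G_{j+1}.$$

This is strictly larger than $G_j$, which contradicts the choice of $K_j$.

*Step 5. The forest.* Consider $P_j=N(s_j)\cap K_j$, which has at least $2cj$ elements. For $i>j$, the team $N(s_i)$ avoids $K_j$, and hence avoids $P_j$. For $i<j$, we have $P_j\subseteq X_i\setminus K_i$, because $N(s_j)$ avoids $K_i$. By Step 4, $N(s_i)$ then contains fewer than $2c$ elements of $P_j$.

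So at least $2cj-2c(j-1)\ge c$ elements of $P_j$ lie in no $N(s_i)$ with $i\ne j$. Thus $s_1,\dots,s_c$ are the centres of a $(c,c)$-forest. This contradiction proves the claim.

To finish, take at most $e$ conditions that settle whether $a$ is defended, and restrict $\mathcal S$ to the cases satisfying them. If a defeasible rule for $a$ applies in one of the remaining cases, add the condition that it applies. Otherwise $a$ is proved in none of them. Either way we have settled whether $a$ is proved. Do the same for $\neg a$ on the cases that remain. The theorem follows with $d(c)=2e+2$. □

If the matching number is bounded, positive conditions are enough, and the proof is much shorter.

**Theorem 4** *On any nonempty set $\mathcal S$ of cases, the outcome of $T$ is settled by at most $2\mu(T)+4$ conditions of the form "$r$ is applicable".*

*Proof.* Fix $p$. Call an objection *answered* in a case if some member of its team applies. Choose $F\in\mathcal S$ whose set $Z$ of answered objections is maximal under inclusion. Let $A$ be a minimal set of rules applicable in $F$ that meets the teams of all members of $Z$.

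Each $t\in A$ is the only element of $A$ in some such team. These teams give a $(|A|,1)$-forest, so $|A|\le\mu(T)$. By maximality, every case of $\mathcal S$ in which all of $A$ applies answers exactly $Z$.

If an objection outside $Z$ applies in one of these cases, add that condition, and $p$ is undefended throughout. Otherwise $p$ is defended throughout. Now finish as in Theorem 3. □

Applying these results repeatedly produces a total order.

**Theorem 5** *Let $T$ have $k$ rules over $n$ variables, with any number of premises per rule.*

*(a) Some totally ordered theory with at most $2(k+1)^{2\mu(T)+4}$ rules agrees with $T$ on all cases.*

*(b) If $\sigma(T)<c$, where $c\ge2$, then some totally ordered theory with at most $2(k+2n+1)^{d(c)}$ rules agrees with $T$ on all complete cases.*

*Proof.* Let $\mathcal S$ initially be the set of all cases in (a), or of all complete cases in (b). We find a set $Q$ of literals that is contained in some case of $\mathcal S$, such that all cases of $\mathcal S$ containing $Q$ have the same outcome.

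In (a), let $Q$ be the union of the premises of the rules given by Theorem 4. In (b), take the conditions of Theorem 3 and a case $F\in\mathcal S$ satisfying them. If $r$ is required to apply, put $Ante(r)$ into $Q$. If $r$ is required not to apply, then by completeness ${\sim}q\in F$ for some $q\in Ante(r)$, and we put ${\sim}q$ into $Q$.

If the common outcome is a literal $p$, append $Q\Rightarrow p$ below all rules constructed so far. If it is $?a$, append $Q\rightsquigarrow a$ and $Q\rightsquigarrow\neg a$. Remove the cases containing $Q$ from $\mathcal S$, and repeat until none remain.

In each case, the strongest applicable rule or pair of defeaters is the one appended when that case was removed. It gives the correct outcome. No set $Q$ occurs twice. In (a), each $Q$ is a union of at most $2\mu(T)+4$ premise sets. In (b), it is a union of at most $d(c)$ premise sets and single literals. Counting these unions gives the bounds. □

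The same construction can be carried out on a dataset without knowing $T$. A *test* is a statement $q\in F$ or $q\notin F$, for a literal $q$. Figure 2 is the covering algorithm of Rivest (1987), with shorter conjunctions tried first. It is given neither the pattern nor its star number.

```
set list, H ← empty
while D ≠ ∅
    find, by trying lengths 0, 1, 2, ..., a shortest conjunction C
        of tests that holds in some record of D, such that all
        records of D in which C holds have the same outcome, o
    append (C, o) to H
    remove from D the records in which C holds
return H
```

Figure 2: Induction by Shortest Exception-Free Rules

The list $H$ predicts the outcome attached to its first satisfied conjunction, or $?a$ if there is none.

**Theorem 6** *Let $D$ be described by a theory with $\sigma<c$ and at most $w$ premises per rule, where $c\ge2$. Put $M=(4n+1)^{w\,d(c)}$. The algorithm of Figure 2 runs in time $M^{O(1)}|D|$ and returns a list of at most $M$ entries that describes $D$. If all cases are complete, this list can be written as a totally ordered theory of at most $2M$ rules.*

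*If $D$ comes from at least $\bigl(M\ln(3M+1)+\ln(1/\delta)\bigr)/\varepsilon$ independent records of such a theory, then with probability at least $1-\delta$ the list has error at most $\varepsilon$.*

*Proof.* Apply Theorem 3 to the remaining cases, and let $F$ be one that satisfies the resulting conditions. Replace "$r$ is applicable" by the tests $q\in F$ for $q\in Ante(r)$. Replace "$r$ is not applicable" by the test $q\notin F$ for one premise $q$ of $r$ missing from this case. This gives a suitable conjunction of at most $w\,d(c)$ tests.

There are at most $M$ conjunctions of this length, and none is used twice. This gives the bounds on time and size. On complete cases, $q\notin F$ is equivalent to ${\sim}q\in F$, so the entries become rules as in Theorem 5.

At most $(3M+1)^M$ lists can be returned. A fixed list with error above $\varepsilon$ agrees with $m$ independent records with probability at most $\exp(-\varepsilon m)$. A union bound completes the proof, as in Blumer, Ehrenfeucht, Haussler and Warmuth (1987). □

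Together the theorems classify every hereditary class.

**Theorem 7** *Let $\mathcal C$ be a hereditary class of patterns and fix $w\ge2$. Exactly one row of Table 1 describes the single-step theories with pattern in $\mathcal C$ and at most $w$ premises per rule. In particular, unless DNF is learnable in polynomial time, the following are equivalent:*

1. *$(\mathcal C,w)$ is learnable.*
2. *The star number is bounded on $\mathcal C$.*
3. *These theories agree on complete cases with totally ordered theories of polynomial size.*

*The equivalence of 2 and 3, and the implication from 2 to 1, need no assumption.*

*Proof.* The rows are exhaustive and exclusive because $\sigma\le\mu$. The polynomial sizes come from Theorem 5, and the lower bounds from Theorem 1. The last column comes from Theorems 6 and 2. □

| Class | Total order, all cases | Total order, complete cases | Learnable |
|---|---|---|---|
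| $\mu$ bounded | polynomial | polynomial | yes |
| $\mu$ unbounded, $\sigma$ bounded | $2^{\Omega(k)}$ | polynomial | yes |
| $\sigma$ unbounded | $2^{\Omega(k)}$ | $2^{\Omega(\sqrt k)}$ | if and only if DNF is |

Table 1: Worst-Case Number of Rules Needed to Replace $k$ Rules, and Learnability

## 5 Comparison with Other Approaches

The association rule approach of Governatori and Stranieri (2001) and the HeRO algorithm (Johnston & Governatori 2003) are heuristics. Theorem 7 justifies HeRO's choice of representation. For complete cases and boundedly many premises, total orders miss no learnable hereditary class, up to polynomial size, unless DNF is learnable. The middle row of Table 1 shows where that choice does fail. With incomplete cases, there are learnable classes that no single-step totally ordered theory expresses concisely. Tests for the absence of a fact repair this. We make no claim about HeRO's greedy search, and our algorithm does not seek a smallest theory.

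Antoniou et al. (2001) showed that the superiority relation can always be eliminated, and Maher (2012) compared variants of the logic by simulation. Those transformations introduce new propositions and chain rules together. The new propositions do not appear in the precedents, so the transformations do not yield induction algorithms. Theorem 5 keeps the vocabulary and the single inference step.

Some special cases of Theorem 6 follow from classical work. Total orders give decision lists (Rivest 1987), and on incomplete cases these are the monotone term decision lists of Guijarro, Lavín and Raghavan (2001). If all teams have bounded size, then being defended is expressed by a CNF formula of bounded width (Valiant 1984). For unrestricted patterns with single premises, the DNF algorithm of Klivans and Servedio (2004) gives time $2^{\tilde O(n^{1/3})}$ for polynomially many rules. We know of no earlier classification of the superiority relations between these extremes. Dalmau (1999) proved a learning dichotomy of a different kind, indexed by the relations allowed in quantified formulae.

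Theorem 3 can also be stated without reference to defeasible logic. Suppose a CNF formula has no $c$ clauses that each contain $c$ literals absent from the other $c-1$. Then it is equivalent to a decision list of width $O(c^6\log c)$. To see this, treat the clauses as objections without premises and their literals as teams, and apply the covering argument above. The excluded configuration is the AND of disjoint ORs studied by Minsky and Papert (1969). Our settling conjunctions are close to the *seeds* of Hellerstein, Kletenik, Sellie and Servedio (2012), whose size for general polynomial-size formulae is $\tilde O(\sqrt n)$.

Several ingredients of the proofs are borrowed. The small representative set in Theorem 4 is the argument of Belmonte and Vatshelle (2013) for graphs without large induced matchings. Lemma 2 combines linear programming duality with nets in the manner of Alon and Kleitman (1992). Theorem 1 uses standard fooling set and random restriction arguments, and the copying of variables in Theorem 2 follows Kearns, Li, Pitt and Valiant (1987). Graphs without star forests have been studied under further restrictions, and for other purposes, by Atminas (2022) and by Harms, Wild and Zamaraev (2022). The new part is Theorem 3, in particular the extremal choice of blocks with increasing thresholds, and the classification that follows from it.

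## 6 Future Work

The bound $d(c)=O(c^6\log c)$ is too large for practice, although the algorithm pays only for the conjunctions that a dataset actually needs. The last step in the proof of Theorem 1(b) shows that at least $c-1$ conditions can be necessary. The true order of growth is open.

We have not treated theories whose rules are chained through intermediate conclusions that the precedents do not record. A classification of these would have to consider the dependencies between rules as well as their priorities.

## 7 Conclusions

For hereditary classes of single-step defeasible theories with boundedly many premises per rule, the difficulty of induction is governed by the star number. When it is bounded, short exception-free rules always exist, a total order suffices on complete cases, and a simple algorithm learns in polynomial time. When it is unbounded, total orders need superpolynomially many rules, and an efficient learner of any kind would also learn DNF.
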